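# Sticky priors for hidden Markov models with an unknown number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of discouraging redundant states in a Bayesian hidden Markov model is to add a mass $\kappa$ to the diagonal of the Dirichlet prior on the transition matrix. This paper determines when that device recovers the true number of states $K^*\ge2$ from $n$ observations. The posterior probability that exactly $K^*$ states are occupied tends to one if $\kappa/\log n\to\infty$ and $\kappa$ is at most a small multiple of $n$. This holds for overfitted finite models and for the sticky hierarchical Dirichlet process model. For the finite model, the condition $\kappa/\log n\to\infty$ is also necessary. When $\kappa$ is proportional to $n$, the conclusion holds throughout a fixed neighbourhood of the true process, which contains non-Markov and non-stationary laws and misspecified emissions. No Dirichlet prior on a finite model has this property if its hyperparameters lie between $n^{-O(1)}$ and $o(n)$. Only first-order identifiability is required, so Gaussian emissions with unknown means and variances are covered.

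## 1 Introduction

A hidden Markov model (HMM) describes a series $y_{1:n}$ through an unobserved Markov chain $x_{1:n}$ on $\{1,\dots,K\}$ with transition matrix $Q=(q_{ij})$. Given the chain, the observations are independent, with
$$
y_t\mid x_t=j\ \sim\ g_{\gamma_j},\qquad \gamma_j\in\Gamma\subset\mathbb R^d .
$$
The states are usually meant to be interpreted, so their number $K^*$ is itself of interest.

Estimating $K^*$ is a non-regular problem. The likelihood ratio statistic diverges (Gassiat and Keribin, 2000), and the classical consistency proofs for penalised likelihood use heavy penalties (Gassiat and Boucheron, 2003). A simple Bayesian alternative is to fit too many states, possibly infinitely many (Teh et al., 2006), and count those that the hidden path visits.

For mixtures, Rousseau and Mengersen (2011) showed that small Dirichlet parameters drive the weights of extra components to zero. Small weights do not make the count consistent, as Miller and Harrison (2014) showed for Dirichlet process mixtures. Consistency has been obtained there with hyperpriors, or with priors that depend on $n$ (Ascolani et al., 2023; Zeng et al., 2023).

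For HMMs, Gassiat and Rousseau (2014) estimated $K^*$ by thresholding and clustering the fitted states. Pham et al. (2026) and Khalil and Leung (2026) also study recovery from overfitted models. Van Havre et al. (2016) proved that the stationary weights of the extra states vanish under a *column* prior, in which the same columns of $Q$ receive a large hyperparameter in every row.

Applied work has mostly placed the large hyperparameter on the *diagonal*. This is done in DNA segmentation (Boys et al., 2000; Nur et al., 2009), and it defines the sticky hierarchical Dirichlet process HMM, or sticky HDP-HMM (Fox et al., 2011). Such priors favour nearly non-ergodic chains, which the theory of van Havre et al. is designed to exclude. Those authors pointed out the lack of theory for the diagonal prior. They tried diagonal hyperparameters $1$, $K$ and $n$ in simulations, and found the results unreliable.

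A second difficulty is that real data never follow the model exactly. Small errors in the emission or dwell-time laws are absorbed by additional states (Pohle et al., 2017). For mixtures, Cai et al. (2021) proved that arbitrarily small misspecification can make the posterior number of components diverge. One remedy is to modify the likelihood (Miller and Dunson, 2019). It is natural to ask whether stickiness protects the ordinary posterior.

This paper has two objectives. Section 2 shows that stickiness alone makes the number of occupied states consistent, and locates the threshold at $\log n$. Section 3 shows that it also gives robustness, and determines how much misspecification a given stickiness can absorb. The proofs are in the Appendix.

### 1.1 Notations and set-up

The observations lie in a Borel subset of a Euclidean space. The law $G_\gamma$ has density $g_\gamma$ with respect to a fixed $\sigma$-finite measure. The fitted model has $K$ states, where $K^*<K\le\infty$, and the prior is as follows.

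- **(C1) Prior on the chain.** A probability vector $\beta$ with positive entries is drawn from a fixed law $\nu$. Given $\beta$, the initial state and the rows of $Q$ are independent, with
$$x_1\sim\beta,\qquad Q_i\sim\mathcal D(\alpha\beta+\kappa_n\delta_i).$$
Here $\alpha>0$ is fixed, $1\le\kappa_n\le n$, and $\mathcal D$ is the Dirichlet distribution or process.
- **(C2) Prior on the emissions.** Independently, the $\gamma_j$ are i.i.d. with a positive continuous density $\pi_\gamma$ on $\Gamma$.

If $K<\infty$ and $\beta$ is the uniform vector, this is the *diagonal prior*, with $\underline\alpha=\alpha/K$ off the diagonal and $\bar\alpha=\underline\alpha+\kappa_n$ on it. If $K=\infty$ and $\nu$ is the stick-breaking law, it is the sticky HDP-HMM.

We write $\pi(\cdot\mid y_{1:n})$ for the joint posterior of the parameters and the path, and set
$$
K_n=\#\{x_1,\dots,x_n\},\qquad \tau_n=\kappa_n/n .
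$$

The true parameter is $\phi^*=(Q^*,\gamma^*_1,\dots,\gamma^*_{K^*})$, and $\mu^*$ is the stationary law of $Q^*$. For a $K^*$-state parameter $\phi$ and an interval $I$ of times, $p_\phi(y_I)$ is the density of the block $y_I$ when its first state is uniform. We put $p^*=p_{\phi^*}$, with law $P^*$. The law of the data is $P$, with density $p$.

## 2 Asymptotic behaviour of the posterior distribution

The following conditions are assumed throughout.

- **[A1] Regularity.** The set $\Gamma$ is compact and convex, and the $\gamma_a^*$ are distinct interior points. The map $\gamma\mapsto g_\gamma(y)$ is positive and continuously differentiable. There are a function $U\ge1$ and a number $u_0>0$ such that
$$\sup_\gamma|\nabla\log g_\gamma(y)|\le U(y),\qquad \sup_\gamma\int e^{u_0U}dG_\gamma<\infty .$$
- **[A2] Identifiability.** Any finitely many $g_\gamma$ with distinct parameters are linearly independent in $L^1$. So are the $K^*(d+1)$ functions $g_{\gamma_a^*}$ and $\partial_kg_{\gamma_a^*}$.
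- **[A3] Ergodicity.** All entries of $Q^*$ are positive.

Conditions [A1] and [A2] hold for Poisson emissions, and for multivariate Gaussian emissions with unknown means and covariances, on compact sets of non-degenerate parameters. The first half of [A2] is identifiability of finite mixtures (Yakowitz and Spragins, 1968). Second derivatives do not appear. This matters for location-scale Gaussians, where the heat equation violates the second-order condition of van Havre et al. (2016).

In this section the data follow the HMM $\phi^*$, with any initial law.

**Theorem 2.1.** *Consider any prior satisfying (C1) and (C2).*

*(a) If $K^*\ge2$, there is $\tau_0>0$ such that, whenever $\kappa_n/\log n\to\infty$ and $\kappa_n\le\tau_0n$,*
$$
\pi(K_n=K^*\mid y_{1:n})=1+o_P(1). \tag{2.1}
$$

*(b) If $K^*=1$, then (2.1) holds whenever $\kappa_n=n^{1-o(1)}$.*

In particular, the single choice $\kappa_n=n/\log n$ is consistent at every true parameter satisfying [A1]–[A3]. There is no restriction on $\alpha$ or $\nu$. When $K=\infty$, no upper bound on $K^*$ is needed.

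The lower limit in (a) cannot be relaxed.

**Theorem 2.2.** *Consider the diagonal prior, with $K^*\ge2$. If $\kappa_n=O(\log n)$, then*
$$
1/\pi(K_n>K^*\mid y_{1:n})=O_P(1).
$$
*Hence, among sequences $1\le\kappa_n\le\tau_0n$, (2.1) holds if and only if $\kappa_n/\log n\to\infty$.*

Van Havre et al. measure emptying by the stationary law $\mu_Q$ of the fitted chain. In that sense, the rate can be brought almost to $1/n$.

**Corollary 2.3.** *For the diagonal prior, under the conditions of Theorem 2.1(a) and for any $M_n\to\infty$,*
$$
\pi\Big(\min_{|A|=K^*}\mu_Q(A^c)>M_n\kappa_n/n\ \Big|\ y_{1:n}\Big)=o_P(1).
$$

We now outline the proof of Theorem 2.1(a). The prior charges a state roughly $q_{jj}^{\kappa_n}$. The true model therefore costs about $e^{-\kappa_nH^*}$, where
$$
H^*=\sum_{a\le K^*}\log(1/q^*_{aa}).
$$
A model that reproduces the data must contain, for each true state $a$, a state that is left about as quickly as $a$ or more so. These $K^*$ states use up the whole budget $H^*$, so every other occupied state is almost absorbing. This is Lemma A.4. It needs neither mixing of the fitted chain nor a bound on $K$.

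A visit to an almost absorbing state should produce a long homogeneous stretch of observations. When $K^*\ge2$, the longest such stretch in the data has length of order $\log n$, as in the law of Erdős and Rényi (1970). A new state is left that soon with prior probability of order $(\log n)/\kappa_n$. This ratio is the source of the threshold.

Appendix C makes this argument precise for $\kappa_n\le n^{1/6}$. Larger values of $\kappa_n$ can bias the main parameters appreciably. They are treated together with misspecification in Appendix B.

## 3 Applicability of the asymptotic theory under misspecification

Let $K^*\ge2$. The law $P$ is now arbitrary and may depend on $n$. Write $U_I=\sum_{t\in I}U(y_t)$, and write $y_{<I}$ for the observations preceding $I$. Closeness to $\phi^*$ is expressed by two conditions.

- **(M1) Local domination.** For every interval $I\subset[1,n]$,
$$p(y_I\mid y_{<I})\le K^*e^{\epsilon U_I}p^*(y_I).$$
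- **(M2) Total discrepancy.** With probability tending to one,
$$n^{-1}\log\{p(y_{1:n})/p^*(y_{1:n})\}\le\tau_n^{1+\delta}.$$

The factor $K^*$ in (M1) allows for an arbitrary first state.

For example, suppose that the data are driven by a regime process $z_t\in\{1,\dots,K^*\}$ with the following two properties, given the entire past:

- the probability that $z_t=b$ is at most $e^{\epsilon/2}q^*_{z_{t-1}b}$;
- the density of $y_t$, given also $z_t=b$, is at most $e^{\epsilon U/2}g_{\gamma_b^*}$.

Summing over $z_I$ gives (M1). The condition thus permits small departures from geometric dwell times, seasonal or covariate effects, drifting parameters, dependence on past observations, and emissions outside the fitted family.

**Theorem 3.1.** *Consider any prior satisfying (C1) and (C2). For every $\delta>0$ there are $\tau_0,\epsilon_0>0$ with the following property. If $n^\delta\le\kappa_n\le\tau_0n$, if (M1) holds with $\epsilon\le\epsilon_0$, and if (M2) holds, then*
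$$
\pi(K_n=K^*\mid y_{1:n})=1+o_P(1).
$$

**Corollary 3.2.** *Let $\kappa_n=\tau n$, with $\tau>0$ fixed and small enough. There is $\epsilon>0$, not depending on $n$, such that (2.1) holds for every sequence of laws satisfying (M1).*

Under fixed misspecification, an additional state can multiply the likelihood by $e^{cn}$. On the other hand, the prior charges only a polynomial factor for a state that is visited once. The corollary says that, even so, the posterior gives the extra states no observations at all.

The next result shows that the order of $\kappa_n$ is essential, wherever the hyperparameters are placed.

**Theorem 3.3.** *Let $K<\infty$, let $x_1$ have a fixed positive law, and assume (C2). Let the rows of $Q$ be independent and Dirichlet, with all hyperparameters in $[n^{-C_0},C_0\kappa_n]$ for some constant $C_0$. Suppose that $\tau_n\to0$, and that $\lambda_n\in(0,1/2]$ satisfies*
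$$
\frac{\lambda_n^2}{\tau_n\log(1/\tau_n)}\to\infty .
$$
*Then for every $\epsilon>0$ there are laws satisfying (M1) for which $n^{-1}\log(p/p^*)\le C\lambda_n^2$ with probability tending to one, and*
$$
\pi(K_n>K^*\mid y_{1:n})=1+o_P(1).
$$

The exponent $1+\delta$ in (M2) therefore cannot be replaced by any exponent below one. Taking $\lambda_n$ constant shows that Corollary 3.2 fails for all these priors. They include the column prior with $\bar\alpha=1$ and $\underline\alpha=1/n$ used by van Havre et al. (2016).

## 4 Discussion

The sticky parameter sets the resolution at which states are counted. Beyond $\log n$, it removes the extra states produced by sampling noise. At $\tau n$, it also removes those produced by a model error of somewhat less than $\tau$ per observation. The prior remains conditionally conjugate, so the usual samplers apply without change.

Robustness has a price. A neighbourhood of a $K^*$-state model contains models with more states, and these are reported as having $K^*$. With $\kappa_n=\tau n$, our bounds place the parameters only within $C\tau^{1/5}$ of $\phi^*$. The constant $\tau_0$ depends on the truth and is not explicit.

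The simulations of van Havre et al. (2016) use $\underline\alpha$ of order $1/n$, so the theorems do not apply to them directly. Their finding that $\bar\alpha=n$ gives too few states is compatible with the requirement that $\tau$ be small.

Several questions remain open. Necessity of the $\log n$ threshold is proved only for the diagonal prior, and the threshold for $K^*=1$ is not determined. Condition [A2] excludes finite alphabets, and $\Gamma$ is compact. The parameter $\kappa_n$ is chosen in advance, with no hyperprior. Finally, the results concern the posterior itself and do not bound the mixing time of any sampler.

## Appendix A. Preliminary lemmas

Write $r=K^*$, $\kappa=\kappa_n$, $\tau=\tau_n$ and $y=y_{1:n}$. Except in Section C.2, $r\ge2$. Decreasing $\delta$ weakens the hypotheses of Theorem 3.1, so we take $\delta\le1/5$. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $\kappa$, $\tau_0$, $\beta$ or the labels of the states. All bounds are for $n$ large.

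Let $\mathbb M$ be the joint law of parameters, path and data under the prior. Let $m(y)$ be its marginal density, and put $m(B,y)=\pi(B\mid y)m(y)$. Since $E_P[m(B,y)/p(y)]\le\mathbb M(B)$,
$$
\pi(B\mid y)=O_P(\mathbb M(B))\,p(y)/m(y). \tag{A.1}
$$
This is the device of Schwartz (1965) and Ghosal et al. (2000), applied to events that involve the path. We call $B$ *negligible* if $\pi(B\mid y)=o_P(1)$.

We use the standard representation (see, for instance, Zhou et al., 2020)
$$
Q_j=(1-\eta_j)\delta_j+\eta_jR_j,\qquad \eta_j\sim\mathrm{Beta}(\alpha,\kappa),\quad R_j\sim\mathcal D(\alpha\beta),
$$
in which all variables are independent given $\beta$. The *rate* of state $j$ is $\ell_j=-\log(1-\eta_j)$. It satisfies $\eta_j\le\ell_j$ and $q_{jj}\ge e^{-\ell_j}$. Beta integrals give
$$
Ee^{(\kappa-1)\ell_j}\le C\kappa^\alpha,\qquad Ee^{\kappa\ell_j/2}\le C. \tag{A.2}
$$

The path up to its first visit to $j$ does not depend on $\eta_j$. Hence:

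**(F)** Under $\mathbb M$, the rate of a newly visited state has its prior law, conditionally on the past and on the rates of the states visited earlier.

Fix a small closed ball $\mathcal V$ about $\phi^*$. On it, the transition probabilities are bounded below and the emission parameters stay in disjoint neighbourhoods of the $\gamma_a^*$. For $\phi\in\mathcal V$ and adjacent intervals $I,J$,
$$
c\le\frac{p_\phi(y_{I\cup J})}{p_\phi(y_I)p_\phi(y_J)}\le C,\qquad
\Big|\log\frac{p_\phi(y_I)}{p^*(y_I)}\Big|\le C|\phi-\phi^*|\,U_I . \tag{A.3}
$$
Both bounds follow by comparing the sums over paths term by term.

### A.1 Test statistics

We use the following inequality (Pinelis, 1994, Theorem 3.5). For a Hilbert-valued martingale with $k$ increments of norm at most $b$, the maximal norm exceeds $z$ with probability at most $2e^{-z^2/(2kb^2)}$.

Suppose that $\|\xi_t\|\le1$ and that $\xi_t$ is $\mathcal F_{t+L}$-measurable, where $L\le n$. Splitting the times into classes modulo $L$ gives
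$$
\Pr\Big(\Big\|\sum_{t\le n}\big(\xi_t-E[\xi_t\mid\mathcal F_t]\big)\Big\|>nz\Big)\le2Le^{-nz^2/(16L)} . \tag{A.4}
$$
Under $\mathbb M$ we condition on the parameters and take $\mathcal F_t=\sigma(x_{1:t},y_{1:t-1})$.

Let $S_1,S_2,\dots$ be a countable algebra generating the Borel sets. Put
$$
f=(2^{-k}1_{S_k})_{k\ge1}\in\ell^2,\qquad F(\gamma)=\int f\,dG_\gamma .
$$
Then $\|f\|\le1$, and $F$ is continuously differentiable by [A1]. Integration of $f$ is injective on finite signed measures, so [A2] holds with $F(\gamma)$ in place of $g_\gamma$.

With $\hat\mu_j=n^{-1}\#\{t<n:x_t=j\}$, define
$$
\hat T=\frac1n\sum_{t<n}f(y_t)\otimes f(y_{t+1}),\qquad T=\sum_{i,j}\hat\mu_iq_{ij}F(\gamma_i)\otimes F(\gamma_j),
$$
$$
T^*=\sum_{a,b}\mu_a^*q^*_{ab}F(\gamma_a^*)\otimes F(\gamma_b^*),\qquad F^*=\sum_a\mu^*_aF(\gamma_a^*).
$$
Over $L$ steps and from any initial law, the occupation frequencies of the true chain deviate from $\mu^*$ by more than $z$ with probability at most $Ce^{-cLz^2}$ (Glynn and Ormoneit, 2002). Together with (A.4), this gives
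$$
\mathbb M(\|\hat T-T\|>z\mid\text{parameters})\le Ce^{-cnz^2},\qquad P^*(\|\hat T-T^*\|>z)\le Ce^{-cnz^2}. \tag{A.5}
$$

Since $r\ge2$, the number $\Delta=\min_\gamma\|F(\gamma)-F^*\|$ is positive. Let $\mathcal W_L$ be the set of blocks of length $L$ on which the average of $f$ is at distance at least $\Delta/2$ from $F^*$. The same inequalities give, for every $\gamma$ and every initial law of the true chain,
$$
G_\gamma^{\otimes L}(\mathcal W_L^c)\le C_1e^{-c_1L},\qquad P^*(\mathcal W_L)\le C_1e^{-c_1L}. \tag{A.6}
$$

Let $A=(j_1,\dots,j_r)$ be an ordered tuple of distinct states, also regarded as a set. Define
$$
w_a=\sum_{j\notin A}q_{j_aj},\qquad w=\sum_aw_a,\qquad \bar q_{ab}=\frac{q_{j_aj_b}}{1-w_a},\qquad \phi_A=(\bar Q,\gamma_{j_1},\dots,\gamma_{j_r}).
$$
For any set $A$ of states, put $\sigma_A=\sum_{(i,j)\notin A\times A}\hat\mu_iq_{ij}$.

**Lemma A.1.** *Every set $A$ of $r$ states can be ordered so that*
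$$
|\phi_A-\phi^*|+\max_a|\hat\mu_{j_a}-\mu_a^*|\le C(\|T-T^*\|+\sigma_A).
$$
*If $\phi_A\in\mathcal V$ for a given ordering, that ordering may be used.*

*Proof.* On the compact set $[0,1]^{r\times r}\times\Gamma^r$, consider
$$
\Psi(\rho,\gamma)=\sum_{a,b}\rho_{ab}F(\gamma_a)\otimes F(\gamma_b).
$$
Tensor products of linearly independent vectors are linearly independent. So $\Psi=T^*$ only at relabellings of $(\rho^*,\gamma^*)$, where $\rho^*_{ab}=\mu_a^*q^*_{ab}>0$. For the same reason, the derivative of $\Psi$ is injective at these points. By compactness, the distance to the nearest of them is at most $C\|\Psi-T^*\|$.

Take $\rho_{ab}=\hat\mu_{j_a}q_{j_aj_b}$. Then $\|\Psi-T\|\le\sigma_A$ and $|\hat\mu_{j_a}-\sum_b\rho_{ab}|\le\sigma_A$. If $\|T-T^*\|+\sigma_A$ is small, the result follows from $\bar q_{ab}=\rho_{ab}/\sum_{b'}\rho_{ab'}$, and only one ordering is compatible with $\mathcal V$. Otherwise the inequality is trivial for $C$ large. ∎

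### A.2 The prior and the marginal likelihood

Put $H(\phi)=-\sum_a\log\bar q_{aa}$, so that $H(\phi^*)=H^*$. Define
$$
\omega(\beta,A)=\kappa^{\alpha(r-1)\beta(A)}\,\tau^{r\alpha(1-\beta(A))}\prod_{j\in A}\beta_j^{\,r-1},\qquad \Omega=\sum_A\int\omega(\beta,A)\,d\nu(\beta).
$$
The sum is over ordered tuples. It is finite because $r\ge2$, and $\Omega\ge cn^{-r\alpha}$.

**Lemma A.2.** *For every function $\chi\ge0$ supported in $\mathcal V$,*
$$
\sum_AE_{\mathbb M}\big[\chi(\phi_A)(1+nw)^{-r\alpha-1}\big]\le C\Omega\int\chi(\phi)e^{-\kappa H(\phi)}d\phi . \tag{A.7}
$$
*Moreover,*
$$
m(y)\ge c\,e^{-CU_{[1,r]}}\,\Omega\int_{\mathcal V}p_\phi(y)e^{-\kappa H(\phi)}d\phi . \tag{A.8}
$$

*Proof.* Given $\beta$, the following are independent: $\phi_A$, each $w_a$, the exit laws $V_{aj}=q_{j_aj}/w_a$ for $j\notin A$, and the parameters of the states outside $A$.

We have $1/\Gamma(\alpha\beta_j)\asymp\beta_j$, and $\Gamma(\kappa+z)/\Gamma(\kappa)\asymp\kappa^z$ for $0\le z\le\alpha$. So on $\mathcal V$ the density of $\phi_A$ is, within constant factors,
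$$
\kappa^{\alpha(r-1)\beta(A)}\Big(\prod_{j\in A}\beta_j^{r-1}\Big)e^{-\kappa H(\phi)} .
$$
Next, $w_a\sim\mathrm{Beta}(\alpha',\kappa+\alpha-\alpha')$ with $\alpha'=\alpha(1-\beta(A))$. Integrating this density gives, for $z\ge1$,
$$
\Pr(w_a\le z/n)\le Cz^\alpha\tau^{\alpha'},\qquad \Pr(w_a\le1/n)\ge c\tau^{\alpha'} .
$$
Summing over dyadic ranges of $1+nw$ proves (A.7).

For (A.8), keep only the paths that begin with $x_{1:r}=A$ and stay in $A$. These sets of paths are disjoint for different tuples. When $\phi_A\in\mathcal V$ and all $w_a\le1/n$, their total weight is at least $c\beta_{j_1}e^{-CU_{[1,r]}}p_{\phi_A}(y)$. By symmetry,
$$
\sum_A\int\beta_{j_1}\omega\,d\nu=\frac1r\sum_A\int\beta(A)\,\omega\,d\nu\ge c\Omega .
$$
The last step is Chebyshev's association inequality, for the fixed finite measure $\prod_{j\in A}\beta_j^{r-1}d\nu$ on pairs $(\beta,A)$. It applies because the remaining factor of $\omega$ is nondecreasing in $\beta(A)$. ∎

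**Lemma A.3.** *Assume (M2), and (M1) with $\epsilon\le u_0/2$. There is $C_2$ such that every event with $\mathbb M(B)\le n^{-C_2}e^{-\kappa(H^*+\tau^\delta)}$ is negligible.*

*Proof.* By (M1), $\sup_tE_PU(y_t)\le C$. Restrict (A.8) to $|\phi-\phi^*|\le n^{-2}$ and use (A.3). With probability tending to one, $m(y)\ge n^{-C}e^{-\kappa H^*}p^*(y)$. Now apply (M2) and (A.1). ∎

### A.3 The main states

Put $c_2=\min_a\mu_a^*/2$.

**Lemma A.4.** *In addition to the conditions of Lemma A.3, suppose that $\kappa/\log n\to\infty$ and $\tau\le\tau_0$, with $\tau_0$ small enough. Outside a negligible event, there is a tuple $A$ such that*

1. *$|\phi_A-\phi^*|\le C\tau^{1/5}$;*
2. *$\hat\mu_j\ge c_2$ for all $j\in A$;*
3. *every occupied state $j\notin A$ has $\ell_j\le h_n:=C(\tau^\delta+\kappa^{-1}\log n)$.*

*Proof.* By Lemma A.3, events of $\mathbb M$-probability at most $Cne^{-(H^*+2)\kappa}$ are negligible. By (M2), so are events concerning only the data whose $P^*$-probability is at most $Cne^{-2\kappa}$. We may therefore use (A.4) with $z=C\sqrt{L\tau}$ under either law. By (A.5), we may also assume that $\|T-T^*\|\le C\sqrt\tau$. Negligible events are discarded below without further comment.

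*Step 1: the total rate is bounded.* Fix $k$, and take a union bound over $k$ times of first visit. By (F) and (A.2), the $\mathbb M$-probability that some $k$ distinct occupied states have total rate above $z$ is at most $(Cn\kappa^\alpha)^ke^{-(\kappa-1)z}$. By Lemma A.3, any $k$ distinct occupied states therefore satisfy
$$
\sum\ell_j\le H^*+\tau^\delta+C(k)\,\kappa^{-1}\log n . \tag{A.9}
$$
Call a state *slow* if $\ell_j\le\ell_0:=c_1/2$. Let $A$ be the set of occupied states that are not slow. By (A.9), $|A|<k_0:=\lceil(H^*+2)/\ell_0\rceil$.

*Step 2: little time is spent in slow states.* Take $L=\lceil\log(1/\tau)/(2c_1)\rceil$, and let $N$ be the number of times spent in slow states. We count the windows $y_{t:t+L-1}$ that lie in $\mathcal W_L$ in two ways.

By (A.4) and (A.6) under $P^*$, there are at most $Cn\sqrt{L\tau}$ of them.

Under $\mathbb M$, a window starting in a slow state lies in $\mathcal W_L$ with conditional probability at least $e^{-\ell_0L}/2\ge c\tau^{1/4}$. So there are at least $c\tau^{1/4}(N-L)-Cn\sqrt{L\tau}$ of them. Comparing the two counts gives $N\le Cn\tau^{1/5}$.

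Now let $\xi_t$ indicate that $x_{t+1}$ is slow or has not been visited before. Then
$$
\sum_t\xi_t\le N+k_0,\qquad E[\xi_t\mid\mathcal F_t]\ge\sum_{j\notin A}q_{x_tj}.
$$
Another application of (A.4) gives $\sigma_A\le C\tau^{1/5}$. Hence
$$
\Big\|\sum_{i,j\in A}\hat\mu_iq_{ij}F(\gamma_i)\otimes F(\gamma_j)-T^*\Big\|\le C\tau^{1/5}. \tag{A.10}
$$

*Step 3: $r$ states use up the total rate.* We claim that, for $\tau_0$ small, (A.10) forces $A$ to contain $r$ distinct states with $\prod q_{jj}\le e^{-H^*+\ell_0/2}$.

Suppose not. Since $|A|<k_0$, there is a convergent sequence of counterexamples $(\hat\mu_i,q_{ij},\gamma_i)_{i,j\in A}$ along which the left side of (A.10) tends to zero. In the limit, put $A_a=\{j:\gamma_j=\gamma_a^*\}$. Linear independence gives
$$
\sum_{i\in A_a,\,j\in A_b}\hat\mu_iq_{ij}=\mu_a^*q_{ab}^* .
$$
It follows that
$$
\sum_{j\in A_a}\hat\mu_j\ge\mu_a^*,\qquad\sum_{j\in A_a}\hat\mu_jq_{jj}\le\mu_a^*q_{aa}^* .
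$$
Each $A_a$ thus contains a state with $q_{jj}\le q_{aa}^*$. The product over these $r$ states is at most $e^{-H^*}$, a contradiction.

The $r$ states of the claim have total rate at least $H^*-\ell_0/2$. A further state in $A$ would raise the total above $H^*+\ell_0/2$. This contradicts (A.9) once $\tau_0^\delta\le\ell_0/4$. So $|A|=r$, and Lemma A.1 gives assertions 1 and 2.

Finally, $\sum_{j\in A}\ell_j\ge H(\phi_A)\ge H^*-C\tau^{1/5}$. Assertion 3 follows from (A.9) with $k=r+1$. ∎

Let $B_A$ be the event that assertions 1–3 hold for the tuple $A$ and that some state outside $A$ is occupied. To prove (2.1), it is enough to show that $\bigcup_AB_A$ is negligible.

## Appendix B. Proof of Theorem 3.1 and Corollary 3.2

We compare paths that leave $A$ with paths that do not, at the same value of $\phi_A$. In this way the bias of $\phi_A$ cancels.

Set $u=\delta/5$, $s=1-u$ and $s'=1-u/2$. For a ball $\mathcal V'\subset\mathcal V$ about $\phi^*$ and an interval $J$, let
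$$
\Lambda_J=\frac{\sup_\gamma\prod_{t\in J}g_\gamma(y_t)}{\inf_{\phi\in\mathcal V'}p_\phi(y_J)} .
$$

**Lemma B.1.** *If $\mathcal V'$ and $\epsilon_0$ are small enough, then $E_P[\Lambda_J^{s'}\mid y_{<J}]\le Ce^{-c|J|}$. The same holds with $s$ in place of $s'$.*

*Proof.* Take a finite $\zeta$-net of $\Gamma$. Let $\epsilon_0\le\zeta$, and let the radius of $\mathcal V'$ be a small multiple of $\zeta$. By (M1) and (A.3), the expectation is at most $r$ times the sum, over the net, of
$$
\int g^{s'}(p^*)^{1-s'}e^{3\zeta U_J},\qquad g=g_\gamma^{\otimes|J|}.
$$
Hölder's inequality on $\mathcal W_{|J|}$ and on its complement, together with (A.6), gives
$$
\int g^{s'}(p^*)^{1-s'}\le Ce^{-c_1(1-s')|J|}.
$$
Since $g^{s'}(p^*)^{1-s'}\le g+p^*$, condition [A1] and Jensen's inequality give, for $6\zeta\le u_0$,
$$
\int g^{s'}(p^*)^{1-s'}e^{6\zeta U_J}\le2e^{C\zeta|J|},
$$
with $C$ independent of $\zeta$. Apply the Cauchy–Schwarz inequality and take $\zeta$ small. The bound for $s$ follows by Jensen's inequality. ∎

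A *chain* is a sequence $(J_1,\dots,J_k)$ of consecutive intervals in $[1,n]$, with $k\ge1$. Let $C_3$ be the constant, depending only on $\mathcal V$ and $r$, that appears in (B.2) below. Define
$$
Z_t(h)=\sum_{\text{chains starting at }t}(C_3h)^k\prod_i\Lambda_{J_i},\qquad
Z'(h)=\sum_{\text{chains ending at }n}C_3^kh^{k-1}\prod_i\Lambda_{J_i}.
$$

**Lemma B.2.** *There is $h_0>0$ such that, with probability tending to one, for all $h\le h_0$,*
$$
\sum_tZ_t(h)^s\le Cnh^s,\qquad Z_1(h)^s\le Cn^uh^s,\qquad Z'(h)^s\le n^u. \tag{B.1}
$$

*Proof.* Fix a pattern of lengths $\mathbf L=(L_1,\dots,L_k)$. Let $\xi_{t,\mathbf L}$ be the $s$-th power of the corresponding term of $Z_t(h_0)$, or zero if there is no such term. By Lemma B.1 and successive conditioning,
$$
E_P[\xi_{t,\mathbf L}\mid y_{1:t-1}]\le a_{\mathbf L}:=\prod_i(C_3h_0)^sCe^{-cL_i}.
$$
Choose $h_0$ so that $\sum_{\mathbf L}a_{\mathbf L}\le1$. By subadditivity of $z\mapsto z^s$, the variables $Z_1(h_0)^s$ and $Z'(h_0)^s$ have bounded means.

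For fixed $\mathbf L$, the $\xi_{t,\mathbf L}$ depend on windows of fixed length and are bounded in $L^{s'/s}$. Truncation and (A.4), with the filtration of the data, give
$$
E_P\Big(n^{-1}\sum_t\xi_{t,\mathbf L}-a_{\mathbf L}\Big)_+\to0 .
$$
This expectation is at most $a_{\mathbf L}$, so its sum over $\mathbf L$ tends to zero by dominated convergence. Hence $\sum_tZ_t(h_0)^s\le2n$ with probability tending to one.

To conclude, use $Z_t(h)\le(h/h_0)Z_t(h_0)$ and $Z'(h)\le Z'(h_0)$. ∎

*Proof of Theorem 3.1.* Since $\kappa\ge n^\delta$ and $\tau\ge1/n$, we have $h_n\le C\tau^{\delta/2}$. Take $\tau_0$ so small that $2h_n\le h_0$ and that $\phi_A\in\mathcal V'$ on $B_A$. We work on the event (B.1).

Split $B_A$ according to the largest rate of an occupied state outside $A$. Let $B_{A,h}$ be the part on which this rate lies in $(h/2,h]$, where $h=2^k/n\le2h_n$ and $k\ge0$. For $h=1/n$, use the interval $[0,h]$ instead.

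*Step 1: a fixed path.* On $B_{A,h}$, bound the transition probabilities along the path as follows:

- for $i\notin A$, use $q_{ii}\le1$, and $q_{ij}\le hR_{ij}$ if $j\ne i$;
- within $A$, use $q_{j_aj_b}\le e^{-w_a}\bar q_{ab}$;
- for $j\notin A$, use $q_{j_aj}\le3we^{-w_a}V_{aj}$.

By assertion 2, the factors $e^{-w_a}$ multiply to at most $e^{-c_2nw}$.

The resulting bound does not involve the rates outside $A$. At most $n$ states are occupied, so by (A.2), integrating these rates over $B_{A,h}$ contributes a factor of at most
$$
\varpi(h)=\min(1,Cne^{-\kappa h/4}).
$$

*Step 2: summation over paths.* Cut $[1,n]$ into the maximal intervals $I$ spent in $A$ and the *sojourns* $J$. A sojourn is a maximal interval spent in a single state outside $A$.

The emissions on $J$ contribute at most $\Lambda_Jp_{\phi_A}(y_J)$. For a fixed cutting, sum over the states from the last piece to the first. The weights $\beta$, $V$ and $R$ that choose the state of a sojourn sum to at most one. Each piece $I$ contributes at most $rp_{\phi_A}(y_I)$.

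There is at most one more piece $I$ than there are sojourns. By (A.3), a cutting therefore has total weight at most
$$
C\varpi(h)e^{-c_2nw}p_{\phi_A}(y)\;w^{\#\{\text{exits from }A\}}\,h^{\#\{J:\ n\notin J\}}\prod_JC_3\Lambda_J . \tag{B.2}
$$

A cutting is determined by its excursions outside $A$, which are chains with distinct starting points. There is at least one excursion, and none covers $[1,n]$. Summing (B.2) over cuttings gives at most
$$
C\varpi(h)e^{-c_2nw}p_{\phi_A}(y)\Big\{(1+Z_1(h))(1+wZ'(h))\prod_{t\ge2}(1+wZ_t(h))-1\Big\}. \tag{B.3}
$$

*Step 3: integration.* Put $v=nw$ and $z=Cn^uh^s$. We use (B.1), the bound $h\ge1/n$, and the inequality $\log(1+x)\le2x^s$. They show that the expression in braces is at most
$$
e^{z(1+v)^s}-1\le z(1+v)e^{z(1+v)^s}.
$$
By Young's inequality, $z(1+v)^s\le c_2(1+v)/2+Cz^{1/u}$. So (B.3) is at most
$$
C\varpi(h)\,n^uh^s\exp(Cnh^{s/u})\,(1+v)^{-r\alpha-1}p_{\phi_A}(y).
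$$
Integrate and sum over $A$ using (A.7), and divide by (A.8). This gives
$$
\pi\Big(\bigcup_AB_A\Bigm|y\Big)\le Ce^{CU_{[1,r]}}\sum_h\varpi(h)\,n^uh^s\exp(Cnh^{s/u}).
$$
The prefactor is $O_P(1)$. Note that $s/u\ge1+4/\delta$. We split the sum at $\tilde h=24\kappa^{-1}\log n$.

For $h\le\tilde h$, we have $nh^{s/u}\to0$ uniformly, because $\kappa\ge n^\delta$. These terms sum to at most $Cn^u\tilde h^s=o(1)$.

For $h>\tilde h$, the bound $h\le C\tau^{\delta/2}$ gives
$$
Cnh^{s/u}\le C'nh\tau^2=C'\tau\kappa h\le\kappa h/8
$$
once $\tau_0$ is small. Each of these $O(\log n)$ terms is at most $Cn^{1+u}e^{-\kappa h/8}\le Cn^{u-2}$. The whole sum therefore tends to zero. ∎

*Proof of Corollary 3.2.* Take $\delta=1/5$ and $\epsilon\le\min(\epsilon_0,u_0/2)$. By (M1), $E_Pe^{u_0U_{[1,n]}/2}\le rC^n$. So $U_{[1,n]}\le Cn$ with probability tending to one. On that event, (M1) gives $\log(p/p^*)\le\log r+C\epsilon n$. This implies (M2) if $\epsilon\le c\tau^{1+\delta}$. ∎

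## Appendix C. Proof of Theorem 2.1 and Corollary 2.3

Every initial law gives a density at most $rp^*$, so we may take $P=P^*$. Then (M1) and (M2) hold for all $\epsilon$ and $\delta$. Let $D=r(r-1+d)$ be the dimension of $\phi$.

We first record a lower bound for the local likelihood. By [A1] and the inequality $e^z-1-z\le z^2e^{|z|}$, the Kullback–Leibler divergence between $G_\gamma$ and a nearby $G_{\gamma'}$ is at most $C|\gamma-\gamma'|^2$. Passing to the complete data, the divergence between $p^*$ and $p_\phi$ is at most $Cn|\phi-\phi^*|^2$. So $E^*|\log(p_\phi/p^*)|\le C$ when $|\phi-\phi^*|\le n^{-1/2}$. Jensen's inequality gives
$$
\int_{|\phi-\phi^*|\le n^{-1/2}}\frac{p_\phi(y)}{p^*(y)}\,d\phi\ \ge\ n^{-D/2}e^{-O_P(1)} . \tag{C.1}
$$

### C.1 The case $K^*\ge2$

For $\kappa\ge n^{1/6}$, apply Theorem 3.1. By passing to subsequences, it remains to treat $\kappa\le n^{1/6}$. In this range $h_n\to0$ and $\kappa\tau^{1/5}\le1$. Consequently $e^{-\kappa H(\phi_A)}\asymp e^{-\kappa H^*}$ on $B_A$. By (A.8) and (C.1),
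$$
m(y)/p^*(y)\ge\Omega n^{-D/2}e^{-\kappa H^*}e^{-O_P(1)}. \tag{C.2}
$$

Let $L=\lceil2c_1^{-1}\log n\rceil$ and $n'=n-L+1$. Let $E_M$ be the event that $\|\hat T-T^*\|\le M/\sqrt n$ and that no window of length $L$ lies in $\mathcal W_L$. By (A.5) and (A.6),
$$
P^*(E_M^c)\le Ce^{-cM^2}+o(1).
$$
We may therefore fix $M$ and work on $E_M$. Constants may now depend on $M$.

Say that the *trial at time* $t\le n'$ succeeds if $x_t=\dots=x_{t+L-1}$ and $y_{t:t+L-1}\in\mathcal W_L$. On $E_M$, every trial fails. Given the parameters, the past and $x_t=j$, the probability of success is at least $e^{-L\ell_j}(1-C_1n^{-2})$.

Suppose that more than $\sqrt n$ times are spent in states of rate at most $h_n$. Selecting such times successively, at least $L$ apart, gives at least $\sqrt n/L-1$ trials. Each succeeds with conditional probability at least $e^{-Lh_n}/2=n^{-o(1)}$. They all fail with $\mathbb M$-probability at most $\exp(-n^{1/2-o(1)})$, so this event is negligible by Lemma A.3.

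It thus remains to consider
$$
B_A'=B_A\cap E_M\cap\big\{\#\{t:x_t\notin A\}\le\sqrt n\big\}.
$$
Condition on $\beta$, $\phi_A$ and $w_1,\dots,w_r$. Let $\psi$ be the conditional $\mathbb M$-probability of $B'_A$, and put $v=nw$ and $z=\sqrt n|\phi_A-\phi^*|$. We show that, uniformly in $A$ and the conditioning variables, and for each fixed $k$,
$$
\psi\le C(k)(1+v)^{-k},\qquad \psi=o(1),\qquad\psi\le C(k)(1+z)^{-k}. \tag{C.3}
$$

*The cost of new states.* Call a state outside $A$ *early* if it is visited by time $n'$. Let $\bar\ell$ be the largest rate of an early state, with $\bar\ell=0$ if there is none.

Consider the trial at the first visit to each early state $j$. Its outcome is known by the time the next early state is entered. By (F) and (A.2), the conditional mean of $e^{2kL\ell_j}1\{\text{failure}\}$ is at most
$$
\vartheta_n=E\big[(L\ell_j+C_1n^{-2})e^{2kL\ell_j}\big]=O(L/\kappa)=o(1).
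$$
This uses $\kappa/\log n\to\infty$. Multiplying over the early states and summing over their number gives
$$
E\big[e^{2kL\bar\ell};\ E_M,\ \text{an early state exists}\big]\le\sum_{i\ge1}\vartheta_n^i\le2\vartheta_n . \tag{C.4}
$$

*First bound in (C.3).* Put $h=\log(1+v)/(2L)$. By (C.4), the part of $B_A'$ on which $\bar\ell>h$ has probability at most $2\vartheta_n(1+v)^{-k}$.

For the other part, choose $a$ with $w_a\ge w/r$. On $B'_A$, the state $j_a$ is visited at least $c_2n/2$ times before $n'$. At such a visit, at time $t$, consider the event that $x_{t+1}\notin A$ and that either $\ell_{x_{t+1}}>h$ or the trial at $t+1$ succeeds.

This event has conditional probability at least $w_ae^{-Lh}/2$, and it is decided by the next visit to $j_a$. It never occurs on $B_A'\cap\{\bar\ell\le h\}$. That part therefore has probability at most $\exp(-cv/\sqrt{1+v})$, which proves the first bound.

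*Second bound.* If there is no early state, the path must leave $A$ during the last $L$ steps. Hence $\psi\le2\vartheta_n+Lv/n$. Use this for $v\le\sqrt n$, and the first bound for $v>\sqrt n$.

*Third bound.* On $B'_A$ we have $\sigma_A\le w+n^{-1/2}$. By Lemma A.1,
$$
z\le C(\sqrt n\|\hat T-T\|+1+v).
$$
If $z\ge2C(1+v)$, then (A.5) gives $\psi\le Ce^{-cz^2}$. Otherwise the first bound applies. This completes the proof of (C.3).

Taking the geometric mean of the three bounds, with $k$ large, gives
$$
\psi\le o(1)\,(1+v)^{-r\alpha-1}(1+z)^{-D-1}.
$$
By (A.7),
$$
\sum_A\mathbb M(B'_A)=o\big(\Omega n^{-D/2}e^{-\kappa H^*}\big).
$$
Together with (A.1) and (C.2), this proves Theorem 2.1(a). ∎

### C.2 The case $K^*=1$

The path is constant with prior probability at least $E(1-\eta_1)^n\ge c\tau^\alpha=n^{-o(1)}$. By (C.1), $m(y)/p^*(y)\ge n^{-d/2-o(1)}$ with probability tending to one.

Let $E$ be the event that
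$$
\Big\|\sum_{t\in J}(f(y_t)-F^*)\Big\|\le\sqrt n\log n\qquad\text{for all intervals }J.
$$
The maximal inequality gives $P^*(E)\to1$.

Under $\mathbb M$, the emission parameters are independent of the path. By [A2] and compactness, $\|F(\gamma)-F^*\|\ge c|\gamma-\gamma_1^*|$ on $\Gamma$. Condition on the path, and let $J$ be an interval on which it is constant. By concentration and integration over $\gamma$, the constraint that $E$ places on $J$ holds with probability at most $C(\sqrt n\log n/|J|)^d$. The constraints on intervals spent in two different states are independent.

Put $h=\kappa^{-1}\log^2n=n^{-1+o(1)}$. By (A.2) and a binomial tail bound, outside an event of superpolynomially small $\mathbb M$-probability, all occupied states have $\eta_j\le h$ and the path has at most $8nh=n^{o(1)}$ jumps. The longest constant interval then has length $n^{1-o(1)}$, and contributes a factor $n^{-d/2+o(1)}$.

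Suppose that $K_n\ge2$. If all maximal constant intervals have length at least $n^{2/3}$, a second state contributes a further factor $n^{-d/6+o(1)}$.

Otherwise, some jump lies within $n^{2/3}$ of another jump or of an endpoint. For jumps out of states with $\eta_j\le h$, this has prior probability at most
$$
C(n^{5/3}h^2+n^{2/3}h)=n^{-1/3+o(1)}.
$$
In total, $\mathbb M(E,K_n\ge2)\le n^{-d/2-1/6+o(1)}$. Theorem 2.1(b) follows from (A.1). ∎

### C.3 Proof of Corollary 2.3

By Lemma A.4 and (2.1), we may condition on a path that occupies exactly a set $A$ of $r$ states, each with $\hat\mu_j\ge c_2$. By conjugacy, $w$ then has mean at most $C/n$.

For $j\notin A$, the sum $q_{jA}=\sum_{i\in A}q_{ji}$ keeps its prior law, which is $\mathrm{Beta}(r\underline\alpha,\kappa+(K-r)\underline\alpha)$. So $1/(\kappa q_{jA})$ is tight. Balance of the stationary flows between $A$ and $A^c$ gives
$$
\mu_Q(A^c)\min_{j\notin A}q_{jA}\le w,
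$$
and the result follows. ∎

## Appendix D. Proofs of Theorems 2.2 and 3.3

### D.1 Proof of Theorem 2.2

Again take $P=P^*$. Since $\kappa=O(\log n)$, Lemma A.3 shows that events of $\mathbb M$-probability at most $Ce^{-cn^{1/3}}$ are negligible.

*Paths with at most $r$ states.* If $K_n\le r$, take a set $A$ of $r$ states containing all the occupied ones. Apply (A.5), and apply (A.4) to the indicators of first visits. Outside a negligible event, $\|T-T^*\|+\sigma_A\le Cn^{-1/3}$.

By Lemma A.1, some ordering of $A$ then has all $\hat\mu_{j_a}\ge c_2$, and has $\phi_A$ in the ball $\mathcal V''$ of radius $Cn^{-1/3}$ about $\phi^*$. Such paths have total weight at most $re^{-c_2nw}p_{\phi_A}(y)$. By (A.7),
$$
\pi(K_n\le r\mid y)\le o_P(1)+\frac{C\,\mathcal I}{m(y)},\qquad \mathcal I=\Omega\int_{\mathcal V''}p_\phi(y)e^{-\kappa H(\phi)}d\phi . \tag{D.1}
$$

*Paths with one excursion.* Take $A=(1,\dots,r)$ and $j=r+1$. Since $\beta$ is uniform, $\omega(\beta,A)\asymp\Omega$. Restrict the parameters by requiring, for all $a\le r$,
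$$
\frac1{2n}\le w_a\le\frac1n,\qquad V_{aj},R_{ja}\ge\frac1{2K},\qquad\frac1{4\kappa}\le\eta_j\le\frac1{2\kappa}.
$$
These restrictions are independent of $\phi_A$ and $\gamma_j$. They have probability at least $c\tau^{r\alpha(1-\beta(A))}$.

Consider the paths with $x_{1:r}=A$ that leave $A$ only for one sojourn $J\subset[r+2,n-1]$ at $j$, where $|J|\le\kappa$. Put $\bar g(y_J)=\int\prod_{t\in J}g_\gamma(y_t)\,\pi_\gamma(d\gamma)$. Entering $j$ contributes a factor of at least $c/n$, staying there at least $1/2$, and leaving at least $c/\kappa$. By (A.3),
$$
m(K_n>r,y)\ge\frac{ce^{-CU_{[1,r]}}}{n\kappa}\ \mathcal I\ \inf_{\phi\in\mathcal V''}\sum_J\frac{\bar g(y_J)}{p_\phi(y_J)} . \tag{D.2}
$$

To bound the sum from below, let $C_4=2\sup_\gamma\int U\,dG_\gamma$ and
$$
\xi_J=\frac{\bar g(y_J)}{p^*(y_J)}\,1\{U_J\le C_4|J|\}.
$$
For $|J|\le c_4\log n$, with $c_4$ small, the following hold:

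- $\xi_J\le e^{C|J|}\le n^{1/4}$, by [A1];
- $\bar g(y_J)/p_\phi(y_J)\ge\xi_J/2$ for $\phi\in\mathcal V''$, by (A.3);
- $E^*[\xi_J\mid y_{<J}]\ge c$, by (A.3) and Markov's inequality under $\bar g$.

Apply (A.4) to $n^{-1/4}\xi_J$. With probability tending to one, $\sum_{|J|=L}\xi_J\ge cn$ for every $L\le c_4\log n$.

The number of admissible lengths is $\lfloor\min(\kappa,c_4\log n)\rfloor\ge c\kappa$. So the infimum in (D.2) is at least $cn\kappa$. Combining (D.1) and (D.2),
$$
\pi(K_n\le r\mid y)\le o_P(1)+O_P(1)\,\pi(K_n>r\mid y).
$$
This proves the first assertion. The second follows by applying it along a subsequence, together with Theorem 2.1(a). ∎

### D.2 Proof of Theorem 3.3

Let $\mathcal S$ be the finite-dimensional span of the $F(\gamma_a^*)$ and $\partial_kF(\gamma_a^*)$. By [A2], there is an interior point $\gamma_0$ with $|\gamma_0-\gamma_1^*|\le\min(\epsilon,u_0/2)$ and $F(\gamma_0)\notin\mathcal S$.

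Write $\lambda=\lambda_n$. Obtain $P$ from $P^*$ by replacing the emission density of state 1 with $(1-\lambda)g_{\gamma_1^*}+\lambda g_{\gamma_0}$. Then (M1) holds. Passing to the complete data gives $E_P[p/p^*]\le(1+C\lambda^2)^n$. Since $n\lambda^2\to\infty$, the stated bound on $\log(p/p^*)$ follows.

*A test.* The vector
$$
F_\lambda=F^*+\lambda\mu_1^*\big(F(\gamma_0)-F(\gamma_1^*)\big)
$$
is at distance at least $c\lambda$ from every mixture of at most $r$ of the $F(\gamma)$, uniformly in $\lambda\in(0,1/2]$.

To see this, suppose that some sequence of such mixtures is at distance $o(\lambda)$. Compactness and [A2] force $\lambda\to0$. They also force the weights and atoms, after relabelling, to lie within $O(\lambda)$ of the true ones. Dividing a first-order expansion by $\lambda$ then gives $F(\gamma_0)\in\mathcal S$, a contradiction.

Let $E$ be the event that $n^{-1}\sum_tf(y_t)$ is within $c\lambda/2$ of $F_\lambda$. Then $P(E)\to1$. By (A.4),
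$$
\mathbb M(E,K_n\le r)\le2e^{-c'n\lambda^2}.
$$

*The marginal likelihood.* The law $P$ is that of a $K$-state HMM, with parameters $(Q^\circ,\gamma^\circ)$ say. Consider the parameters satisfying $|\gamma_j-\gamma_j^\circ|\le n^{-2}$ and $Q=(1-\tau)Q^\circ+\tau Q'$, where $Q'$ is any transition matrix with entries at least $1/(2K)$. With probability tending to one, their likelihood is uniformly at least $c(1-\tau)^np(y)$.

The multivariate Beta function is decreasing in each argument. So on this set, each Dirichlet density is at least $n^{-C}(\tau/2K)^{C\kappa}$. The set has volume at least $n^{-C}$, and $\kappa\log(1/\tau)\ge\log n$. Hence, with probability tending to one,
$$
m(y)\ge p(y)e^{-C\kappa\log(1/\tau)}=p(y)e^{-o(n\lambda^2)} .
$$
By (A.1), $\pi(K_n\le r\mid y)=o_P(1)$. ∎
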